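# SHARP CONDITIONS FOR THE CONVERGENCE OF MOMENTS OF STATISTICAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. For dependent observations and a multidimensional parameter, convergence of moments of maximum likelihood, maximum probability and Bayes estimators is derived from conditions on the conditional densities. Suppose the Hellinger process is at least $\lambda_n|h|^2$, with $\lambda_n$ random, and the conditional information obeys a mild upper bound. Then the moments of order $m$ converge as soon as $[\lambda_n^{-1}\log(e+\lambda_n^{-1})]^{m/2}$ is uniformly integrable. Under random norming, only an iterated logarithm of $\lambda_n$ and the logarithm of a condition number have to be controlled for maximum likelihood and Bayes estimators. None of these logarithms can be replaced by a function of smaller order. If either condition on $\lambda_n$ is so weakened, there is a model in which every sequence of estimators has unbounded moments at almost every parameter value.

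## 1. Introduction

Jeganathan (1982) extended the method of Ibragimov and Khasminskii to dependent observations. He showed that all moments of the normalised maximum likelihood estimator (MLE), maximum probability estimator (MPE) and Bayes estimators converge to those of a mixed normal vector $T^{-1/2}Z$, where $T$ is the limiting random information. His central hypothesis, (A.10), is a large deviation bound of every polynomial order for the likelihood ratio, and he left open how to replace it in general by conditions on the densities. His hypotheses also force $T^{-1}$ to have moments of all orders. This excludes standard non-ergodic models, such as a branching process in which an individual may have exactly one child.

The general theorems of Ibragimov and Khasminskii (1981, Chapter I) likewise require decay faster than every power. Dzhaparidze and Valkeila (1990a, b) showed how to verify their conditions through Hellinger processes. The most general later theory known to us is that of Yoshida (2011, 2021), which also covers quasi-likelihoods, not treated here. For moments of order $m$, Theorem 2.7 of Yoshida (2021) requires the smallest eigenvalue of $T$ to have a negative moment of order greater than $m$. It also requires two derivatives, and polynomial rates of convergence for the observed information and the normalised log-likelihood. The limiting moment, however, is finite as soon as the negative moment of order $m/2$ is. Related results are given by Chan and Ing (2011) for least squares and by Negri and Nishiyama (2012) for estimating equations.

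We determine how much non-degeneracy is needed. With non-random norming, the answer is a negative moment of order $m/2$ of the sample information, with a logarithmic factor. No rate of convergence is assumed. With random norming only logarithms remain, so that all moments, and even exponential moments, can converge in models where $T^{-1/2}Z$ has no mean. The conditions are optimal over the class of models considered; we do not claim that they are necessary in each individual model.

Several ingredients are borrowed. Predictable bounds of Hellinger type are used by Dzhaparidze and Valkeila (1990a, b) and van de Geer (1995). Balancing a modulus of continuity against the decay of the likelihood ratio is the device of Ibragimov and Khasminskii. Our mixing density is of the kind introduced by Robbins and Siegmund (1970). For least squares and self-normalised martingales, the role of the iterated logarithm and of the condition number is known from Lai and Wei (1982), de la Peña, Klass and Lai (2004) and Whitehouse, Wu and Ramdas (2023). Here the estimators have no explicit form and the likelihood may have many modes.

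Section 2 contains the assumptions. Section 3 gives a pathwise bound for the likelihood ratio, valid for all choices of norming at once. Section 4 treats the three classes of estimators. It also recovers Jeganathan's theorems for a convex parameter set, and gives a bound that is uniform in the sample size. Section 5 proves optimality and gives examples.

## 2. Assumptions

Let $\Theta\subset R^k$ be open and convex, and let $\mathcal A_n=\sigma(X_1,\dots,X_n)$. Under $P_\theta$, the observation $X_j$ has, given $\mathcal A_{j-1}$, a density $f_j(\theta)$ with respect to a $\sigma$-finite measure $\mu_j$, jointly measurable in $\theta$ and the observations. The symbols $P$ and $E$ refer to the true value $\theta_0$. Matrix norms are operator norms. Given non-random nonsingular matrices $\delta_n$, put

$$L_n(\theta)=\prod_{j\le n}f_j(\theta),\qquad U_n=\delta_n^{-1}(\Theta-\theta_0),\qquad Z_n(h)=\frac{L_n(\theta_0+\delta_nh)}{L_n(\theta_0)},$$

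with $Z_n=0$ outside $U_n$. In limit statements, conditions are required only for large $n$. Labels (A.1)–(A.12) refer to Jeganathan (1982).

(B.1) : The set on which $f_j(\theta)>0$ does not depend on $\theta$. Almost surely, each $\log f_j$ is differentiable at almost every $\theta$, and $\log L_n$ is locally Lipschitz on $\Theta$.

(B.2) : $\|\delta_n\|\to0$, and there are random vectors $\Delta_n$ and positive definite random matrices $T_n$ such that, for each $h$,

$$\log Z_n(h)-h'\Delta_n+\tfrac12h'T_nh\to0\quad\text{in probability}.$$

Moreover $(\Delta_n,T_n)\Rightarrow(T^{1/2}Z,T)$, where $T$ is a.s. positive definite and $Z$ is standard normal and independent of $T$.

This is local asymptotic mixed normality at the single point $\theta_0$.

Let $\eta_j(\theta)$ be the gradient of $\log f_j(\theta)$ where it exists, and $0$ elsewhere. Fix $q\ge2$ and $p\ge0$. For $h\in U_n$ and $\theta=\theta_0+\delta_nh$, define $S_n(h)=\delta_n'\sum_{j\le n}\eta_j(\theta)$ and

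$$H_n(h)=-\sum_{j\le n}\log\int\sqrt{f_j(\theta_0)f_j(\theta)}\,d\mu_j,$$

$$J_n(h)=\Big[\sum_{j\le n}\int|\delta_n'\eta_j(\theta)|^2f_j(\theta)\,d\mu_j\Big]^{1/2}+\Big[\sum_{j\le n}\int|\delta_n'\eta_j(\theta)|^qf_j(\theta)\,d\mu_j\Big]^{1/q}.$$

In $J_n$ the $j$-th summands are read as $+\infty$ unless $\int\eta_j(\theta)f_j(\theta)\,d\mu_j=0$. Note that $H_n(h)$ is at least the Hellinger process $\frac12\sum_j\int(f_j^{1/2}(\theta)-f_j^{1/2}(\theta_0))^2d\mu_j$. We shall need $q>k$ for the MLE. For the other estimators $q=2$ suffices, and then $J_n$ involves only the conditional Fisher information.

Let $G\ge0$ be nondecreasing on $[0,\infty)$. A nonsingular matrix $A$ and a number $K\ge e$ form a *$G$-scale*, at a given sample point and sample size, if for all $u\in A^{-1}U_n$

$$H_n(Au)\ge G(|u|)-\log K,\tag{1}$$

$$\|A\|\,J_n(Au)\le K(1+|u|)^p,\tag{2}$$

$$\|A\|\,\|A^{-1}\|\le K,\qquad\|\delta_nA\|\le K.\tag{3}$$

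Typically $G(r)=r^2$, $A$ is a multiple of $T_n^{-1/2}$, and $K$ is a multiple of the condition number of $A$.

Fix $m>0$ and $\beta>0$, the main case being $\beta=2$. The next two assumptions serve for non-random and for random norming respectively.

(B.3) : There are random variables $\sigma_n\ge1$ and $\Lambda_n\ge e$ such that, for all $h\in U_n$,

$$H_n(h)\ge(|h|/\sigma_n)^\beta-\log\Lambda_n,\qquad J_n(h)\le\Lambda_n(1+|h|)^p,$$

and the sequence $\sigma_n^m[\log(\sigma_n\Lambda_n)]^{m/\beta}$ is uniformly integrable.

(B.4) : There are random $r^\beta$-scales $(A_n,K_n)$, with $\|T_n^{1/2}A_n\|$ bounded by a constant, such that $\ell_n^{m/\beta}$ is uniformly integrable, where

$$\ell_n=\log K_n+\log\big(1+\big|\log\|A_n\|\big|\big).$$

*Remark* : For $\sigma,x\ge1$ and $\varepsilon>0$,

$$\sigma^m(\log x)^{m/\beta}\le C\sigma^m(\log\sigma)^{m/\beta}+Cx^{\varepsilon/2},\tag{4}$$

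as one sees by separating the cases $x\le\sigma^{4m/\varepsilon}$ and $x>\sigma^{4m/\varepsilon}$. So if $\sup_nE\Lambda_n^\varepsilon<\infty$ for some $\varepsilon>0$, the last condition in (B.3) reduces to uniform integrability of $\sigma_n^m(\log\sigma_n)^{m/\beta}$. The Summary refers to $\beta=2$ and $\sigma_n=\max(1,\lambda_n^{-1/2})$.

## 3. Study of the likelihood function

**Lemma 1 :** *Under* (B.1), *for $h\in U_n$ and $y>0$,*

$$E\big[Z_n^{1/2}(h)e^{H_n(h)}\big]\le1,\qquad E\big[Z_n(h)|S_n(h)|^q\,I\{J_n(h)\le y\}\big]\le C_{k,q}\,y^q.\tag{5}$$

*Proof* : The variable in the first expectation is a product of factors, the $j$-th of which has conditional mean one given $\mathcal A_{j-1}$.

The second expectation equals $E_\theta[|S_n(h)|^qI\{J_n(h)\le y\}]$, where $\theta=\theta_0+\delta_nh$. Let $J^{(j)}$ be $J_n(h)$ with both sums stopped at $j$. It is $\mathcal A_{j-1}$-measurable and nondecreasing in $j$. Hence $d_j=\delta_n'\eta_j(\theta)I\{J^{(j)}\le y\}$ are martingale differences under $P_\theta$, and their sum is $S_n(h)$ on $\{J_n(h)\le y\}$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12), applied to each coordinate, gives

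$$E_\theta\Big|\sum d_j\Big|^q\le C\,E_\theta\Big(\sum E_\theta[|d_j|^2\mid\mathcal A_{j-1}]\Big)^{q/2}+C\sum E_\theta|d_j|^q\le2Cy^q.\qquad\square$$

*Remark* : The inequalities (5) hold trivially if $H_n(h)$ is replaced by $H_n^*(h)=-\log EZ_n^{1/2}(h)$, or $J_n(h)$ by $|S_n(h)|$. The proofs of Theorems 1–4 and their lemmas use nothing else about $H_n$ and $J_n$, so either replacement may be made there.

The function $w(h)=|h|^{-k}(1+|\log|h||)^{-2}$ is integrable on $R^k$. Put

$$M_n=1+\int_{U_n}Z_n^{1/2}e^{H_n}w\,dh+\sum_{l=-\infty}^{\infty}\frac{e^{-ql}}{(1+|l|)^2}\int_{U_n}Z_n|S_n|^qI\{J_n\le e^l\}\,w\,dh.$$

By Lemma 1, $EM_n$ is bounded by a constant depending only on $k$ and $q$. With a $G$-scale $(A,K)$ we associate

$$B=M_nK\big(1+\big|\log\|A\|\big|\big),\qquad z(u)=Z_n(Au),\qquad V=A^{-1}U_n.$$

Let $r_0\in(0,1]$ be such that $\Theta$ contains the open ball of radius $r_0$ about $\theta_0$. Let $v_k$ be the volume of the unit ball.

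**Theorem 1 :** *Assume* (B.1). *There are constants $c_1\ge1$ and $\gamma>0$, depending only on $k,p,q,r_0$, such that almost surely the following hold for every $G$ and every $G$-scale.*

(i) *For $0<\varepsilon\le B^{-c_1}$, $\displaystyle\int_{|u|<\varepsilon}z\,du\ge2^{-q}v_k\varepsilon^k$.*

(ii) *For $r\ge0$, $\displaystyle\int_{r+1\le|u|<r+2}z\,du\le[B(1+r)]^{c_1}e^{-\gamma G(r)}$.*

(iii) *If $q>k$, the bound in* (ii) *also holds for the supremum of $z$ over the same shell.*

*Proof* : Fix a sample point at which (B.1) holds and $M_n<\infty$. The argument is deterministic. Put $g=z^{1/q}$ and $Y=B(1+r)$. The letter $c$ denotes varying constants depending only on $k,p,q,r_0$. Since $B\ge e$, constant factors can be absorbed into powers of $B$.

*Change of variables.* By (3), $|\det A|\ge(\|A\|/K)^k$ and $\|A\||u|/K\le|Au|\le\|A\||u|$. Therefore

$$|\det A|\,w(Au)\ge K^{-k}(1+\log K)^{-2}\big(1+\big|\log\|A\|\big|\big)^{-2}w(u)\ge B^{-c}w(u).$$

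With (1), this gives

$$\int_Vz^{1/2}(u)\,e^{G(|u|)}w(u)\,du\le B^c.\tag{6}$$

Let $l$ be the smallest integer with $e^l\ge K(4+r)^p/\|A\|$. By (2), $J_n(Au)\le e^l$ for $u\in V$ with $|u|<r+3$. Both $\|A\|e^l$ and $1+|l|$ are at most $Y^c$. Also $|\nabla g|^q\le\|A\|^qz\,|S_n(Au)|^q$ almost everywhere in $V$. The $l$-th term in $M_n$ therefore yields

$$\int_{V\cap\{|u|<r+3\}}|\nabla g|^qw\,du\le B^c\|A\|^qe^{ql}(1+|l|)^2M_n\le Y^c.\tag{7}$$

Observe also that $w\ge Y^{-c}$ on $\{|u|<r+3\}$.

*Local averages.* For $x\in V$ and $0<\varepsilon\le1$, let $W=V\cap\{|u-x|<\varepsilon\}$. Let $|W|$ be its volume and $g_W$ the average of $g$ over it. Since $W$ is convex, integration along rays from $x$ gives the usual potential estimate (compare Gilbarg and Trudinger, 1983, Lemma 7.16)

$$|g(x)-g_W|\le\frac{\varepsilon^k}{k|W|}\int_W|x-u|^{1-k}|\nabla g(u)|\,du.\tag{8}$$

By (3), $V$ contains the ball of radius $r_0/K$ about $0$. By convexity, $W$ then contains the ball with centre $(1-t)x$ and radius $tr_0/K$, where $t=\varepsilon/(1+|x|)$. Thus $|W|\ge Y^{-c}\varepsilon^k$ when $|x|<r+2$.

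*Proof of* (i). Take $x=0$ and $\varepsilon\le r_0/K$, so that $W$ is a full ball. On it, $|u|^{1-k}\le c\,\varepsilon^{1/2}w(u)$. Since $g(0)=1$ and $w$ is integrable, (8), Hölder's inequality and (7) with $r=0$ give $|1-g_W|\le\varepsilon^{1/2}B^c$. For $\varepsilon\le B^{-c_1}$ with $c_1$ large, we get $g_W\ge1/2$. Jensen's inequality gives (i).

*Proof of* (ii) *and* (iii). Let $x\in V$ with $r+1\le|x|<r+2$. Then $W\subset\{r<|u|<r+3\}$. As $q\ge2$, Jensen's inequality and (6) give

$$g_W^q\le\Big(|W|^{-1}\int_Wz^{1/2}du\Big)^2\le Y^c\varepsilon^{-2k}e^{-2G(r)}.$$

Let $\varphi=|\nabla g|$ on $V\cap\{|u|<r+3\}$ and $\varphi=0$ elsewhere, so that $\|\varphi\|_q\le Y^c$ by (7). Let $\Gamma$ be the convolution of $\varphi$ with $|u|^{1-k}I\{|u|<\varepsilon\}$. By (8),

$$z(x)\le Y^c\big[\varepsilon^{-2k}e^{-2G(r)}+\Gamma(x)^q\big].$$

Young's inequality gives $\int\Gamma^q\le Y^c\varepsilon^q$. If $q>k$, Hölder's inequality gives $\sup\Gamma^q\le Y^c\varepsilon^{q-k}$. The shell has volume at most $Y^c$. The choice $\varepsilon=e^{-G(r)/(2k)}$ now proves both assertions. $\square$

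For a sequence of scales $(A_n,K_n)$, we write $B_n$ for the corresponding values of $B$. If $B_n=O_P(1)$, then $K_n$, $\|A_n\|$ and $\|A_n^{-1}\|$ are all $O_P(1)$.

**Lemma 2 :** *Assume* (B.1) *and* (B.2), *and suppose there are scales with $B_n=O_P(1)$. Put $Z_n^*(h)=\exp(h'\Delta_n-\frac12h'T_nh)$. Then $\int_{|h|\le r}|Z_n-Z_n^*|\,dh\to0$ in probability for each $r$. If $q>k$, the same is true of $\sup_{|h|\le r}|Z_n-Z_n^*|$.*

*Proof* : For fixed $h$, $Z_n(h)$ has mean at most one and converges in law to a variable of mean one. It is therefore uniformly integrable. Hence $E[|Z_n(h)-Z_n^*(h)|\,I\{|\Delta_n|\le t\}]\to0$ for each $t$. This expectation is at most $1+e^{tr}$ for $|h|\le r$. Dominated convergence and tightness of $\Delta_n$ give the first assertion.

By (7), $\int_{|h|<r}|\nabla Z_n^{1/q}|^q\,dh=O_P(1)$ for each $r$. If $q>k$, Morrey's inequality bounds the Hölder constant of order $1-k/q$ of $Z_n^{1/q}$ on that ball by a multiple of the $q$-th root of this integral. The Lipschitz constant of $(Z_n^*)^{1/q}$ on the ball is also $O_P(1)$. Pointwise convergence in probability is therefore uniform. $\square$

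## 4. Convergence of moments

We assume that measurable versions of the estimators exist. Let $s$ be a large constant. It will depend only on $k,p,q,r_0$ and on the radius, loss and prior that define the estimators. Put $C_0=(c_1+2s+2)/\gamma$. Given a $G$-scale, let $R\ge1$ be any number such that

$$G(r)\ge C_0\log[B(1+r)]\quad\text{for all }r\ge R.\tag{9}$$

For $G(r)=r^\beta$ we may take $R=(C\log B)^{1/\beta}$. Applying Theorem 1 with $r=R,R+1,\dots$ gives

$$\int_{|u|\ge R+1}|u|^sz(u)\,du\le B^{-s}/R,\qquad\text{and, if }q>k,\quad\sup_{|u|\ge R+1}z(u)\le B^{-2}<\tfrac12.\tag{10}$$

Call a sequence of scales *tight* if $B_n=O_P(1)$ and (9) holds with $R_n=O_P(1)$.

**(a) Maximum likelihood estimators.** We allow any $\hat\theta_n$ with $L_n(\hat\theta_n)\ge(1-\epsilon_n)\sup_\Theta L_n$, where $\epsilon_n\in[0,\frac12]$ and $\epsilon_n\to0$. Put $\hat h_n=\delta_n^{-1}(\hat\theta_n-\theta_0)$.

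**Theorem 2 :** *Assume* (B.1), (B.2) *and $q>k$.*

(i) *Under* (B.3), $\ E|\hat h_n|^m\to E|T^{-1/2}Z|^m<\infty$.

(ii) *Under* (B.4), $\ E|T_n^{1/2}\hat h_n|^m\to E|Z|^m$.

(iii) *If* (B.4) *holds and $\sup_nEe^{\varepsilon\ell_n}<\infty$ for some $\varepsilon>0$, then $E\exp(t|T_n^{1/2}\hat h_n|^\beta)\to E\exp(t|Z|^\beta)$ for all small $t>0$.*

*In each case the same holds for every continuous function of at most the indicated growth.*

The proof rests on the following lemma.

**Lemma 3 :** *Assume* (B.1) *and $q>k$. Almost surely, $|A^{-1}\hat h_n|\le R+1$ for every $G$-scale and every $R$ satisfying* (9). *If* (B.2) *holds and tight scales exist, then $\hat h_n-T_n^{-1}\Delta_n\to0$ in probability.*

*Proof* : Since $Z_n(\hat h_n)\ge\frac12Z_n(0)=\frac12$, the bound follows from (10). With tight scales it gives $\hat h_n=O_P(1)$.

We now use an observation that will serve for all three estimators. Let $F(d;\Delta,T)$ be jointly continuous, with a unique maximum in $d$ at $T^{-1}\Delta$. Suppose that $h_n=O_P(1)$ and

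$$F(h_n;\Delta_n,T_n)\ge F(T_n^{-1}\Delta_n;\Delta_n,T_n)-o_P(1).$$

Then $h_n-T_n^{-1}\Delta_n\to0$ in probability. Indeed, $(h_n,\Delta_n,T_n,T_n^{-1})$ is tight, and on a compact set where $|d-T^{-1}\Delta|\ge\varepsilon$ the deficit from the maximum is bounded away from zero.

By Lemma 2, the observation applies to $\hat h_n$ with $F=\exp(d'\Delta-\frac12d'Td)$. $\square$

*Proof of Theorem 2* : Under (B.3), $A_n=\sigma_nI$ and $K_n=C\Lambda_n\sigma_n^{p+1}$ form $r^\beta$-scales, and $\log B_n\le\log M_n+C\log(\sigma_n\Lambda_n)$. These scales are tight. By Lemma 3, $\hat h_n\Rightarrow T^{-1/2}Z$ and

$$|\hat h_n|^m\le C\sigma_n^m(\log B_n)^{m/\beta}\le C\sigma_n^m[\log(\sigma_n\Lambda_n)]^{m/\beta}+CM_n^{1/2}.$$

The last step uses (4) with $x=M_n$ and $\varepsilon=1$. Since $EM_n$ is bounded, the right side is uniformly integrable. This proves (i).

Under (B.4), $\log B_n=\log M_n+\ell_n$, so the given scales are tight. Hence $T_n^{1/2}\hat h_n\Rightarrow Z$ and

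$$|T_n^{1/2}\hat h_n|^\beta\le C(\log M_n+\ell_n).$$

The $(m/\beta)$-th power of the right side is uniformly integrable, which proves (ii). In case (iii), $(M_ne^{\ell_n})^{Ct}$ is bounded in $L^2$ for small $t$, by the Cauchy–Schwarz inequality. $\square$

**(b) Maximum probability estimators.** Fix $b>0$. The MPE is $\theta_0+\delta_n\bar h_n$, where $\bar h_n$ maximises $\int_{|h-d|\le b}Z_n(h)\,dh$ over $d\in R^k$. Its definition is tied to $\delta_n$, so we consider only non-random norming.

**Theorem 3 :** *Assume* (B.1)–(B.3) *with any $q\ge2$. Then $E|\bar h_n|^m\to E|T^{-1/2}Z|^m<\infty$.*

**Lemma 4 :** *Assume* (B.1). *Almost surely, $|A^{-1}\bar h_n|\le R+1+b\|A^{-1}\|$ for every $G$-scale with $\|A\|\le K$ and every $R$ satisfying* (9). *If* (B.2) *holds and there are tight scales of this kind, then $\bar h_n-T_n^{-1}\Delta_n\to0$ in probability.*

*Proof* : Put $\varepsilon=\min(1,b)B^{-c_1}$. Then $A$ maps $\{|u|<\varepsilon\}$ into $\{|h|\le b\}$. By Theorem 1(i), the criterion at $d=0$ is at least $|\det A|\,2^{-q}v_k\varepsilon^k$. For large $s$ this exceeds $|\det A|B^{-s}$. If $|A^{-1}d|>R+1+b\|A^{-1}\|$, the criterion at $d$ is at most $|\det A|B^{-s}$, by (10). This proves the bound.

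For the second assertion let

$$F(d;\Delta,T)=\int_{|h-d|\le b}\exp(h'\Delta-\tfrac12h'Th)\,dh.$$

As a function of $d$, this is log-concave, being a convolution of log-concave functions. It is symmetric about $T^{-1}\Delta$, so that point is a maximiser. A second maximiser would make $F$ constant on a segment, and hence on a line, because $F$ is real analytic. This is impossible, as $F$ vanishes at infinity. Lemma 2 and the observation in Lemma 3 finish the proof. $\square$

*Proof of Theorem 3* : The scales used for Theorem 2(i) satisfy $\|A_n\|\le K_n$ and $\|A_n^{-1}\|\le1$. That proof applies with Lemma 4 in place of Lemma 3. $\square$

**(c) Bayes estimators.** Let the prior density $\pi$, possibly improper, be continuous and positive at $\theta_0$, with $\pi(\theta)\le C(1+|\theta|)^p$. Fix $a\ge1$. Let $\tilde\theta_n$ minimise the posterior mean of $|\delta_n^{-1}(\theta-\phi)|^a$ over $\phi\in\bar\Theta$. Put $\tilde h_n=\delta_n^{-1}(\tilde\theta_n-\theta_0)$.

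**Theorem 4 :** *Assume* (B.1) *and* (B.2), *with any $q\ge2$. Then all assertions of Theorem 2 hold with $\tilde h_n$ in place of $\hat h_n$.*

**Lemma 5 :** *Assume* (B.1). *Almost surely, $|A^{-1}\tilde h_n|\le R+2$ for every $G$-scale and every $R$ satisfying* (9). *If* (B.2) *holds and tight scales exist, then $\tilde h_n-T_n^{-1}\Delta_n\to0$ in probability.*

*Proof* : Write $h=Au$. The posterior $\Pi$ has density proportional to $z(u)\pi(\theta_0+\delta_nAu)$. By (3), the second factor is at least $\pi(\theta_0)/2$ for $|u|<B^{-c}$, and at most $B^c|u|^p$ for $|u|\ge1$, where $c$ now depends also on $\pi$. The normalising integral is at least $B^{-c}$, after enlarging $c$, by Theorem 1(i). It is finite by (10) and because $Z_n$ is a.s. locally integrable. Taking $s$ large in (10), we obtain

$$\int_{|u|\ge R+1}(3K|u|)^a\,d\Pi\le\tfrac14.\tag{11}$$

Let $D=\bar U_n\cap A\{|u|\le R+1\}$. This is a compact convex set, and $\Pi(D)\ge\frac34$. Write $t=\tilde h_n$, let $t^*$ be the point of $D$ nearest to $t$, and put $d=|t-t^*|$. It suffices to show that $d\le1/\|A^{-1}\|$.

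Suppose not. Then $\|A\|\le Kd$ by (3). Put $v=(t-t^*)/d$. For $h\in D$,

$$v'(t-h)\ge d,\qquad d\le|t-h|\le3K(R+1)d.$$

For $h\in U_n\setminus D$ we have $|u|>R+1$ and $|t-h|\le3K|u|d$. The posterior risk cannot decrease as $t$ moves towards $t^*$, so

$$\int|t-h|^{a-2}\,v'(t-h)\,d\Pi\le0.$$

Splitting this integral over $D$ and its complement gives

$$\frac{\Pi(D)\,d^{a-1}}{3K(R+1)}\le\int_{|u|>R+1}(3K|u|d)^{a-1}\,d\Pi.$$

By (11) this forces $\Pi(D)\le\frac14$, a contradiction.

Now take tight scales. Since $R$ may be increased in (10), and $s\ge a+p$, for every $\varepsilon>0$

$$\lim_{r\to\infty}\limsup_nP\Big[\int_{|h|>r}|h|^{a+p}Z_n(h)\,dh>\varepsilon\Big]=0.$$

The same holds for $Z_n^*$ by (B.2). Together with Lemma 2, this shows that $-\int|h-d|^aZ_n(h)\pi(\theta_0+\delta_nh)\,dh/\pi(\theta_0)$ differs by $o_P(1)$, locally uniformly in $d\in R^k$, from

$$F(d;\Delta_n,T_n)=-\int|h-d|^aZ_n^*(h)\,dh.$$

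In $d$, this function is concave, real analytic and symmetric about $T_n^{-1}\Delta_n$, and it tends to $-\infty$. Its maximiser is therefore unique, and the observation in Lemma 3 applies. $\square$

*Proof of Theorem 4* : Repeat the proof of Theorem 2, using Lemma 5. $\square$

We record two further consequences of the lemmas.

**Corollary 1 :** *Assume* (B.1), (B.2) *and $\sup_nE\sup_h(1+|h|)^{-p}|S_n(h)|<\infty$. Assume also* (A.10): *for every $N$, $P[Z_n(h)\ge|h|^{-N}]\le C_N|h|^{-N}$ for all $h$ and all large $n$. Then all moments of $\hat h_n$, $\bar h_n$ and $\tilde h_n$ converge to those of $T^{-1/2}Z$.*

*Proof* : Use $H_n^*$ and $|S_n|$, as in the remark after Lemma 1, with $q=k+1$. By the Cauchy–Schwarz inequality and (A.10) with exponent $2N$,

$$EZ_n^{1/2}(h)\le(1+C_{2N}^{1/2})|h|^{-N}.$$

So for $G(r)=N\log(1+r)$ there are $G$-scales $(I,K_n)$ with $EK_n$ bounded. Then $EB_n^{1/2}$ is bounded. The constant $C_0$ does not depend on $N$, and for $N\ge2C_0$, (9) holds with $R_n=B_n^{2C_0/N}$. If also $N>4C_0m$, then $R_n^m$ is uniformly integrable. Lemmas 3–5 complete the proof. $\square$

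For convex $\Theta$, Jeganathan's (A.1)–(A.10) imply these hypotheses. His Theorem 1 gives (B.2). Conditions (A.5) and (A.8) bound $E|S_n(0)|$. Condition (A.9) bounds polynomially the expected supremum of $|S_n(h)-S_n(0)|$ over shells of unit width. Summing over shells gives the condition on $S_n$, with a larger $p$, and with (A.2) this also gives (B.1). Thus Corollary 1 contains his Theorems 4–6 for convex $\Theta$, without (A.11) and (A.12).

**Corollary 2 :** *Let $\delta_n=I$ and $q>k$, and let* (B.1) *hold for all $n$. Let $(A_n,K_n)$ be $\mathcal A_n$-measurable $r^\beta$-scales, formed with $H_n$ and $J_n$. Then for all $x>0$,*

$$P\big[\,|A_n^{-1}(\hat\theta_n-\theta_0)|^\beta>C(x+\ell_n)\text{ for some }n\,\big]\le e^{-x}.$$

*The same holds for $\tilde\theta_n$ with any $q\ge2$.*

*Proof* : For a single $n$ this follows from Lemma 3 or 5 and Markov's inequality for $M_n$. The constant $C$ does not depend on the densities. Let $\tau$ be the minimum of $N$ and the first $n$ at which the event occurs. Consider the model in which $f_j(\theta)$ is replaced by $f_j(\theta_0)$ for $j>\tau$. It has the same law under $\theta_0$, and its $Z_N,H_N,J_N$ are the original $Z_\tau,H_\tau,J_\tau$. Apply the bound for sample size $N$ to this model, and let $N\to\infty$. $\square$

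## 5. Discussion of the assumptions (B.3) and (B.4), and some examples

In the limit $T^{-1/2}Z$ the two factors are independent. For finite $n$, small information and large standardised error may occur together. This is the source of the logarithms, and the next theorem shows that they cannot be reduced. We take $\beta=2$.

**Theorem 5 :** *Let $m>0$ and $q\ge2$, and let $\Phi\ge0$ be nondecreasing on $[1,\infty)$. In each case below there is a model satisfying* (B.1) *and* (B.2), *with $T=I$ and $T_n$ the normalised conditional Fisher information, that has the stated properties.*

(i) *Suppose $\Phi(x)=o(x^m(\log x)^{m/2})$. The model has $\Theta=R$. At every $\theta$, the inequalities in* (B.3) *hold with $\Lambda_n$ constant and $\Phi(\sigma_n)$ uniformly integrable. Yet every sequence of estimators $\theta_n^*$ satisfies*

$$\limsup_nE_\theta|\delta_n^{-1}(\theta_n^*-\theta)|^m=\infty\quad\text{for almost every }\theta.$$

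(ii) *Suppose $\Phi(x)=o((\log\log x)^{m/2})$. The model has $\Theta=R$. At every $\theta$ there are $r^2$-scales $(\sigma_n,K)$, with $K$ constant, $\sigma_n\ge1$, $T_n\sigma_n^2$ bounded and $\Phi(\sigma_n)$ uniformly integrable. Yet every sequence of estimators satisfies*

$$\limsup_nE_\theta|T_n^{1/2}\delta_n^{-1}(\theta_n^*-\theta)|^m=\infty\quad\text{for almost every }\theta.$$

(iii) *Suppose $\Phi(x)=o((\log x)^{m/2})$. The model has $\Theta=R^2$ and $\theta_0=0$. There are $r^2$-scales with $A_n=\sqrt8\,T_n^{-1/2}$ for which $\Phi(K_n)$ and $(\ell_n-\log K_n)^{m/2}$ are uniformly integrable. Yet $E|T_n^{1/2}\hat h_n|^m$ is unbounded for the exact MLE.*

*Proof* : *The model for* (i) *and* (ii). Divide the positive integers into consecutive blocks of lengths $N_i\ge2$. Choose $\alpha_i\in(0,1]$, $t_i\ge1$ and $\rho_i\ge2$, put $\nu_i=\exp(-t_i^2)$, and suppose that

$$t_i\to\infty,\qquad t_i/\rho_i\to0,\qquad\alpha_iN_i\nu_i\to0.$$

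Let $s_0=1$, and $s_j=s_{j-1}/\rho_i$ for $j$ in block $i$. Take independent variables as follows: $\zeta_i$ is Bernoulli$(\alpha_i)$ and, for $j$ in block $i$, $\chi_j$ is Bernoulli$(\nu_i)$, $\xi_j$ is standard normal and $u_j$ is uniform on $[-1,1]$. Put $e_j=0$ if $\zeta_i=1$ and $\chi_l=1$ for some $l<j$ in the same block. Otherwise put $e_j=1$. The observation $X_j$ consists of $\chi_j$ and

$$Y_j=e_j\theta/s_j+\xi_j+\chi_jt_iu_j,$$

together with $\zeta_i$ when $j$ is the first index of block $i$. Let $\tau=\tau(n)$ be the last $j\le n$ with $e_j=1$. Put $\delta_n=s_n$ and $\sigma_n=8s_\tau/s_n$.

*Verification of the assumptions.* Condition (B.1) is clear. The $j$-th score is $e_js_j^{-1}E_\theta[\xi_j\mid\mathcal A_j]$. When $e_j=1$, its conditional variance lies between $(1-\nu_i)s_j^{-2}$ and $s_j^{-2}$, and its conditional $q$-th absolute moment is at most $Cs_j^{-q}$. Hence $32\le T_n\sigma_n^2\le86$ and $J_n\le C/\sigma_n$.

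Consider the conditional affinity between $\theta$ and $\theta'$ at a step with $e_j=1$, and put $x=|\theta-\theta'|/s_j$. The part with $\chi_j=0$ contributes at most $e^{-x^2/8}$. If $x\le4t_i$, the other part contributes at most $\nu_i\le e^{-x^2/16}$. If $x>4t_i$, split the line at the midpoint of the two centres. The Cauchy–Schwarz inequality then bounds this part by $2P[\xi_j>x/4]^{1/2}\le2e^{-x^2/64}$. So the affinity is at most $3e^{-x^2/64}$, and step $\tau$ alone gives

$$H_n(h)\ge(h/\sigma_n)^2-\log3.$$

Since also $\delta_n\sigma_n\le8$, the pair $(\sigma_n,K)$ is an $r^2$-scale for a constant $K$. The inequalities in (B.3) hold with $\Lambda_n$ constant.

Given all the $\zeta$'s, $\chi$'s and $u$'s, the observations form a Gaussian shift. Therefore, conditionally on any event determined by these variables, the laws of $(X_1,\dots,X_{j-1})$ under $\theta$ and $\theta'$ are at total variation distance at most

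$$|\theta-\theta'|/s_{j-1}.\tag{12}$$

In particular, the first $n-1$ observations contribute $o_P(1)$ to $\log Z_n(h)$. With probability at least $1-\nu_i-\alpha_iN_i\nu_i$ we have $e_n=1$ and $\chi_n=0$. On that event the last observation contributes $h\xi_n-h^2/2$, and $T_n=1+o(1)$. This proves (B.2) at every $\theta$.

*A lower bound for every estimator.* Let $n$ be the last index of block $i$. For $j<n$ in that block let $F_j=\{\tau(n)=j\}$, and let $F$ be the union of these events. Their probabilities do not depend on $\theta$. Fix $j$, put $d=s_jt_i$, and let $Q$ be an interval of length $d$ with centre $\theta_Q$.

Given $F_j$, the variable $y=s_jY_j$ is independent of the remaining data $X^-$, and has density at most $1/(2d)$. For $\theta\in Q$ it lies within $3d$ of $\theta_Q$, except with probability at most $P[|\xi_j|>t_i]$. The observations after step $j$ do not depend on $\theta$. So by (12), the law of $X^-$ is within $t_i/\rho_i$ of its law under $\theta_Q$. For $\kappa>0$ and $\theta\in Q$, it follows that

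$$P_\theta\big[|\theta_n^*-\theta|\le\kappa d\mid F_j\big]\le o(1)+\frac1{2d}\,E_{\theta_Q}\Big[\int_{|y-\theta_Q|\le3d}I\{|\theta_n^*(X^-,y)-\theta|\le\kappa d\}\,dy\Bigm|F_j\Big].$$

The $o(1)$ term, as $i\to\infty$, is uniform in $j$, $Q$ and $\theta$. By Fubini's theorem, the integral of the right side over $\theta\in Q$ is at most $d(6\kappa+o(1))$.

Note that $d\le t_i/\rho_i\to0$. Sum over intervals $Q$ covering a bounded set, and then average over $j$. For any $\kappa_i\to0$, this shows that $P_\theta[|\theta_n^*-\theta|\le\kappa_it_is_\tau\mid F]$ tends to zero in $L^1(d\theta)$ on bounded sets. Along a subsequence it tends to zero almost everywhere. Hence, for almost every $\theta$,

$$P_\theta\big[|\theta_n^*-\theta|>\kappa_it_is_\tau\mid F\big]\ge\tfrac12\quad\text{for infinitely many }i.\tag{13}$$

Below, $\omega_i\to\infty$ slowly and $\kappa_i=\omega_i^{-1/(2m)}$. The blocks are numbered from a sufficiently large index onwards.

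*Proof of* (i). Take $N_i=2$, $\alpha_i=1$, $\rho_i=i$ and $\nu_i=\omega_i\,i^{-m}(\log i)^{-m/2}$. Choose $\omega_i\le\log i$ so that $\nu_i\Phi(8i)\to0$. Then $t_i^2\sim m\log i$. In block $i$ we have $\sigma_n=8$, except at the last index on the event $F$, where $\sigma_n=8i$. Since $P(F)=\nu_i$, the sequence $\Phi(\sigma_n)$ is uniformly integrable. By (13), for infinitely many $i$ the risk is at least

$$\tfrac12\nu_i(\kappa_it_i\rho_i)^m\sim\tfrac12m^{m/2}\omega_i^{1/2}\to\infty.$$

*Proof of* (ii). Take $N_i=\rho_i=i$, $\nu_i=1/i$ and $\alpha_i=\omega_it_i^{-m}$. Since $\log\log(8i^i)\sim\log i=t_i^2$, we can choose $\omega_i$ so that $\alpha_i(1+\Phi(8i^i))\to0$. In block $i$ we have $\sigma_n\le8i^i$, and $\sigma_n=8$ unless $\zeta_i=1$. So $\Phi(\sigma_n)$ is uniformly integrable. Also $P(F)\ge\alpha_i/2$ and $T_n^{1/2}/\delta_n\ge1/(\sqrt2\,s_\tau)$. By (13), for infinitely many $i$ the risk is at least a constant times $\alpha_i(\kappa_it_i)^m=\omega_i^{1/2}$.

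*Proof of* (iii). We use an adaptive Gaussian design, in the spirit of the example of Lai and Wei (1982). Block $i$ has $i+1$ observations, and $\delta_n=s_iI$ throughout it. Its first observation consists of $\zeta_i$, which is Bernoulli$(\alpha_i)$, and an independent $N(\theta/s_i,I)$ vector. The others are $\zeta_ix_j'\theta/s_i+\xi_j$, with predictable $x_j$. Then, exactly,

$$\log Z_n(h)=h'\Delta_n-\tfrac12h'T_nh,\qquad H_n(h)=\tfrac18h'T_nh,$$

and $J_n\le C\|T_n\|^{1/2}$.

Choose $x_j$ so that $x_j'T_{j-1}^{-1}\Delta_{j-1}=0$ and $x_j'T_{j-1}^{-1}x_j=1$. When $\zeta_i=1$ we have $\Delta_j=\Delta_{j-1}+x_j\xi_j$ and

$$T_j^{-1}=T_{j-1}^{-1}-\tfrac12T_{j-1}^{-1}x_jx_j'T_{j-1}^{-1}.$$

Thus step $j$ doubles the determinant of the information, and adds $\xi_j^2/2$ to the statistic $\Delta_n'T_n^{-1}\Delta_n=|T_n^{1/2}\hat h_n|^2$.

Choose $s_i\downarrow0$ inductively, so that earlier blocks contribute at most $I/i$ to $T_n$. This is possible because the determinant identity then gives the non-random bounds $I\le T_n\le2^{2+i}I$ in block $i$. More precisely, $T_n\le2^{2+i\zeta_i}I$. We may take $K_n=C2^{i\zeta_i}$, and then $\ell_n-\log K_n\le C+\zeta_i\log i$.

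Put $\alpha_i=\omega_i\,i^{-m/2}$, with $\omega_i\to\infty$ so slowly that $\alpha_i[1+\Phi(C2^i)+(\log i)^{m/2}]\to0$. Then (B.2) holds with $T=I$, and both sequences in (iii) are uniformly integrable. At the end of block $i$, with the sum taken over its last $i$ steps,

$$E|T_n^{1/2}\hat h_n|^m\ge\alpha_i\,E\Big(\tfrac12\sum\xi_j^2\Big)^{m/2}\ge c\,\omega_i\to\infty.\qquad\square$$

*Example 1* : Let $\Theta$ be bounded. Let $X_j$ have conditional density $f(\,\cdot-\theta'x_j)$, where $x_j$ is any function of the past with $|x_j|\le1$. Let $f$ be positive and continuously differentiable, with $\int|f'/f|^qf<\infty$ for some $q\ge2$, $q>k$. The Cauchy density, whose likelihood may be multimodal, is allowed.

For bounded $t$ we have $-\log\int\sqrt{f(y)f(y-t)}\,dy\ge ct^2$. Put $V_n=I+\sum_{j\le n}x_jx_j'$. Then $A_n=(c\,\delta_n'V_n\delta_n)^{-1/2}$ and $K_n=C\|A_n\|\|A_n^{-1}\|$ form an $r^2$-scale. Whenever (B.2) holds with $T_n$ a constant multiple of $\delta_n'V_n\delta_n$, condition (B.4) thus concerns only logarithms of the eigenvalues of the design. Without any condition on the design, Corollary 2 gives, almost surely,

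$$(\hat\theta_n-\theta_0)'V_n(\hat\theta_n-\theta_0)=O\Big(1+\log\frac{\lambda_{\max}(V_n)}{\lambda_{\min}(V_n)}+\log\big(1+\log\lambda_{\min}(V_n)\big)\Big).$$

*Example 2* : Consider a Galton–Watson process with one ancestor. The offspring probabilities $f(y;\theta)$ have a common support in $\{1,2,\dots\}$. Let $\Theta$ be bounded. On a neighbourhood of $\bar\Theta$, let the family be identifiable and continuously differentiable, with $\sup_\theta E_\theta|\nabla\log f|^q<\infty$ for some $q>\max(k,2)$. At $\theta_0$, let the Fisher information $I_0$ be nonsingular, the variance finite, the mean $\mu>1$, and $f(1;\theta_0)>0$.

Observe all $D_n$ family sizes in the first $n$ generations, and put $\delta_n=\mu^{-n/2}I$. Then $W_n=\mu^{-n}D_n\to W>0$ a.s. Condition (B.2) holds with $T_n=W_nI_0$. This is the familiar mixed normality of the model: the family sizes are i.i.d., their usual likelihood expansion is uniform over sample sizes of order $\mu^n$, and the central limit theorem with a random index applies (Billingsley, 1968, Section 17).

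Differentiability in quadratic mean near $\theta_0$, and compactness elsewhere, give $H_n(h)\ge cW_n|h|^2$. Also $J_n\le CW_n^{1/2}$. So $((cW_n)^{-1/2}I,K)$ is an $r^2$-scale with $K$ constant.

Put $\alpha=-\log f(1;\theta_0)/\log\mu$. By Dubuc (1971), $P[W\le x]$ is of exact order $x^\alpha$ as $x\to0$. Moreover $W_n\ge c\,E[W\mid\mathcal A_{n-1}]$. By Jensen's inequality, $\sup_nEW_n^{-t}<\infty$ for $0<t<\alpha$. Also $EW_n$ is bounded.

Hence (B.3) holds for every $m<2\alpha$, and the $m$-th moments of all three estimators converge to finite limits. For $m\ge2\alpha$ they tend to infinity, by Fatou's lemma. The range obtained is therefore exact. With random norming, (B.4) holds for every $m$ and $Ee^{\ell_n}$ is bounded. So all moments of the MLE and the Bayes estimators converge to the standard normal ones, as do the exponential moments in Theorem 2(iii), however small $\alpha$ may be.

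## References

Billingsley, P. (1968): *Convergence of Probability Measures*. Wiley, New York.

Chan, N. H. and Ing, C.-K. (2011): Uniform moment bounds of Fisher's information with applications to time series. *Ann. Statist.*, **39**, 1526–1550.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004): Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, **32**, 1902–1933.

Dubuc, S. (1971): La densité de la loi-limite d'un processus en cascade expansif. *Z. Wahrsch. Verw. Gebiete*, **19**, 281–290.

Dzhaparidze, K. and Valkeila, E. (1990a): On the Hellinger type distances for filtered experiments. *Probab. Theory Related Fields*, **85**, 105–117.

——— (1990b): On large deviation probabilities for the maximum likelihood estimators. *Probability Theory and Mathematical Statistics*, **1** (B. Grigelionis et al., eds.), VSP/Mokslas, 285–292.

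Gilbarg, D. and Trudinger, N. S. (1983): *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

Hall, P. and Heyde, C. C. (1980): *Martingale Limit Theory and Its Application*. Academic Press, New York.

Ibragimov, I. A. and Khasminskii, R. Z. (1981): *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Jeganathan, P. (1982): On the convergence of moments of statistical estimators. *Sankhyā*, A, **44**, 213–232.

Lai, T. L. and Wei, C. Z. (1982): Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, **10**, 154–166.

Negri, I. and Nishiyama, Y. (2012): Moment convergence of Z-estimators and Z-process method for change point problems. arXiv:1206.6961.

Robbins, H. and Siegmund, D. (1970): Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, **41**, 1410–1429.

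van de Geer, S. (1995): Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, **23**, 1779–1801.

Whitehouse, J., Wu, Z. S. and Ramdas, A. (2023): Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.

Yoshida, N. (2011): Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.*, **63**, 431–479.

——— (2021): Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.
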